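\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\phiv}{\boldsymbol{\phi}}
\newcommand{\psiv}{\boldsymbol{\psi}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sparse Linear Representation with Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal in $\Real^n$ is represented by $K$ atoms of a dictionary.
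Some atoms are then lost, and the signal must be approximated from the
span of the rest. We determine the smallest dictionary size that
guarantees distortion $D_j$ from any $j$ atoms, for all $j$ at once,
up to a constant number of bits per dimension and a doubly logarithmic
term. At high resolution, erasures do not affect the exponent: any $k$
of the $K$ atoms can match the best $k$-term representation. The
dictionaries are built from integer polynomials, and random
dictionaries provably have a worse exponent. The situation reverses
when the dictionary has size $2^{nR}$ with $R$ fixed and $K$ grows.
The optimal distortion from any two atoms then tends to exactly
$1/(2^{2R+1}-1)$, although a nonlinear decoder attains $2^{-4R}$ for
every $K$.
\end{abstract}

\section{Introduction and Main Results}
Consider a signal that is described by a few vectors ({\em atoms})
from a dictionary, each sent in its own packet. Jeong and
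Kim~\cite{JK} showed that a dictionary of $2^{nR}$ atoms can represent
every unit vector of $\Real^n$ so that the first $k$ atoms give
distortion about $2^{-2kR}$, which is optimal. They interpreted this
as a form of multiple description coding. In their scheme, however,
each atom describes the error left by the earlier ones, so it matters
which packets arrive. One could protect the indices with an erasure
code, but the packets would then no longer be atoms to be combined
linearly. One could also repeat the first atom, but then a second
packet would add nothing to the first.

This leads to three questions.
\begin{enumerate}
\item Can $K$ atoms be chosen so that {\em any} $k$ of them span a
nearly optimal approximation? What if every number of surviving atoms
has its own distortion target?
\item Is a random dictionary good enough, or is structure needed?
\item What remains possible when almost all atoms are erased?
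\end{enumerate}

To be precise, a dictionary $\Cc$ is a list of $M$ vectors in
$\Real^n$, possibly with repetitions. A {\em representation}
$\Phi=(\phiv_1,\ldots,\phiv_K)$ consists of $K$ entries of $\Cc$ with
distinct indices. For $S\subseteq[1:K]=\{1,\ldots,K\}$, let
$V_S=\spn\{\phiv_i:i\in S\}$. The distortion when $j$ atoms survive is
\[
d_j(\yv,\Phi)=\max_{|S|=j}\dist^2(\yv,V_S).
\]
As in~\cite{JK}, the coefficients are arbitrary real numbers and the
norm is Euclidean. Logarithms are to base 2.

Let $1\le m\le\min(K,n-1)$, and fix targets
$1=D_0\ge D_1\ge\cdots\ge D_m>0$. Denote by $M^*$ the smallest size of
a dictionary in which every unit vector $\yv$ has a representation
with $d_j(\yv,\Phi)\le D_j$ for all $j\in[1:m]$. For a single level
$k$, we write
\begin{align*}
d_{k|K}(\yv,\Cc)&=\min_\Phi d_k(\yv,\Phi),\\
d^*_{k|K}(n,M)&=\inf_{|\Cc|=M}\ \sup_{\|\yv\|=1}d_{k|K}(\yv,\Cc).
\end{align*}
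The problem of~\cite{JK} is the case $K=k$.

Our first theorem answers the first question.

\begin{theorem}
Let $H_m=1+1/2+\cdots+1/m$ and
\[
\Lambda=\sum_{j=1}^m\frac{n-j}{2j}\log\frac{D_{j-1}}{D_j}.
\]
There is a constant $c_m$, depending only on $m$, such that
\begin{align}
\log M^*&\le\Lambda+c_m n\log(2K)+\log\log\frac{4}{D_m},\label{eq:up}\\
\log M^*&\ge\Lambda-2nH_m.\label{eq:low}
\end{align}
\end{theorem}
\medskip

The quantity $\Lambda$ does not involve $K$. Taking $m=k$ and
$D_1=\cdots=D_{k-1}=1$ gives, for fixed $n$ and $K$,
\begin{equation}
d^*_{k|K}(n,M)=M^{-2k/(n-k)+o(1)}\quad\text{as }M\to\infty.
\label{eq:single}
\end{equation}
For fixed $K$ and $M=2^{nR}$ (we omit integer parts), it gives
\begin{equation}
\limsup_{n\to\infty}d^*_{k|K}(n,2^{nR})\le(2K)^{2kc_k}\,2^{-2kR}.
\label{eq:rate}
\end{equation}
Thus a fixed number of erasures costs only a constant factor at any
rate. Serving all levels at once is more expensive. If any $j$ atoms
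are to give distortion $2^{-2\gamma jR}$ for every $j\le K$, then the
best $\gamma$ tends to $1/H_K$ as $n\to\infty$ and then $R\to\infty$.
With a known order of arrival, $\gamma=1$ is possible~\cite{JK}.

The dictionaries behind~\eqref{eq:up} have arithmetic structure. The
second theorem shows that random ones cannot replace them.

\begin{theorem}
Let $2\le k\le\min(K,n-1)$, and let $\Cc$ consist of $M$ independent
uniformly distributed unit vectors. For every unit vector $\yv$ and
$D\in(0,1)$, the probability that $d_{k|K}(\yv,\Cc)\le D$ is at most
\[
M^K\Bigl[(en/k)^{k/2}(k^2D)^{(n-k)/2}\Bigr]^{K-k+1}.
\]
\end{theorem}
\medskip

For a random dictionary, therefore, the numerator $2k$ in the exponent
of~\eqref{eq:single} drops to at most $2K/(K-k+1)$. A single erasure
already reduces it to at most $k+1$.

The third theorem shows that with many erasures, structure no longer
saves the exponent.

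\begin{theorem}
Fix $R>0$ and $k\ge2$. For every $K\ge k$,
\begin{equation}
\limsup_{n\to\infty}d^*_{k|K}(n,2^{nR})\le\frac{1}{1+k(2^{2R}-1)}.
\label{eq:avg}
\end{equation}
Conversely,
\begin{equation}
\lim_{K\to\infty}\liminf_{n\to\infty}d^*_{k|K}(n,2^{nR})
\ge\frac{1}{2^{2(k-1)R+1}-1}.
\label{eq:collapse}
\end{equation}
In particular, for $k=2$ the limit is exactly $1/(2^{2R+1}-1)$.
If the atoms are unit vectors and the coefficients are confined to a
fixed interval $[-b,b]$ with $b\ge(1-2^{-2R})^{-1/2}$, then the limit
equals the right side of~\eqref{eq:avg} for every $k$.
\end{theorem}
\medskip

By~\eqref{eq:rate}, a second atom essentially squares the distortion
when $K$ is fixed and $R$ is large. By Theorem 3, it does not even
halve the distortion when $R$ is fixed and $K$ is large. The
bound~\eqref{eq:avg} comes from the familiar averaging of independent
descriptions, and the substance of the theorem is the converse. Its
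difficulty is that nearly parallel atoms can carry information in their
differences, at arbitrarily small scales. For $k\ge3$ with
unrestricted coefficients, we do not know the exact limit.

Without erasures, lower bounds on the distortion were given by
Fletcher {\it et al.}~\cite{FRGR} and by Ak\c{c}akaya and
Tarokh~\cite{AT}. Mulayoff and Michaeli~\cite{MM} obtained the exponent
in~\eqref{eq:single} for $K=k$ when $n/k\ge3$ is an integer. Their
dictionaries are block diagonal, so an erased atom takes a whole block
of coordinates with it. Radulovic and Frossard~\cite{RF} designed
practical multiple description coders that place similar atoms in
different packets. We are not aware of earlier work on the best
possible dictionary under erasures.

The closest theoretical work concerns Gaussian multiple descriptions
with an unrestricted decoder. There, any $k$ of $K$ descriptions can
attain $2^{-2kR}$ for every $K$~\cite{PPR}. Tian, Mohajer, and
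Diggavi~\cite{TMD} showed that the optimal symmetric rate is within
$1.48$ bits of $\sum_j\frac1{2j}\log(D_{j-1}/D_j)$, uniformly in $K$.
Theorem 1 attains the same leading term when the decoder may only form
linear combinations of atoms. It does so for every signal and in every
dimension, where real coefficients replace $n$ by $n-j$ at level $j$.
Theorem 3 shows that uniformity in $K$ is then impossible. Theorem 2
adds to the examples in which structured codes outperform random
ones~\cite{KM,SP}.

Several ideas in the proofs are borrowed. Protecting layer $j$ with a
code of dimension $j$ is multilevel diversity coding~\cite{RYH}, and
our codes are Reed--Solomon codes over the integers. Packing several
integers into one real number through generic multipliers is familiar
from real interference alignment~\cite{MOMK}. The proof
of~\eqref{eq:low} adapts the method of~\cite{TMD}, which extends that
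of Ozarow~\cite{Oz}. The proof of~\eqref{eq:collapse} uses ball growing
and sampled neighbor lists, both standard in the study of finite metric
spaces~\cite{Aw,TZ}.

Sections II and III prove the two halves of Theorem 1. Section IV
treats random dictionaries, and Section V proves Theorem 3.

\section{Layered Linear Representation}
This section proves~\eqref{eq:up}. The atoms will be the values at
$t=1,\ldots,K$ of a vector polynomial $P_0+P_1+\cdots+P_m$. Layer $P_j$
has degree less than $j$, and its last $n-j$ coordinates have integer
coefficients up to a scale factor. A value of such a coordinate costs
the dictionary only one integer, while $j$ values give linear access
to $j$ integers. The first $j$ coordinates are fitted by the real
coefficients of the representation.

The following lemma converts $j$ integers into $j$ times the precision.

\begin{lemma}
There is a constant $\kappa=\kappa(m)$ with the following property. For
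any $Q_1,\ldots,Q_m\ge1$ there is a set $E\subset[-2,2]^{m-1}$ of
volume at most $1/4$ such that, if $\xi_0=1$ and
$(\xi_1,\ldots,\xi_{m-1})\in[-2,2]^{m-1}\setminus E$, then for every
$j\in[1:m]$ and real $|z|\le Q_j$ there are integers
$w_0,\ldots,w_{j-1}$ with
\begin{equation}
|w_s|\le\kappa Q_j,\qquad
\Bigl|z-\sum_{s<j}w_s\xi_s\Bigr|\le Q_j^{1-j}.
\label{eq:digits}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\e=12^{-m}/m$, $\mu=m\e^{1-m}$, and $\kappa=2m\mu^2$. For $j=1$,
round $z$. For $j\ge2$, let $T=\mu Q_j$ and consider the lattice of
determinant one formed by the vectors
\[
\Bigl(T^{j-1}\sum_{s<j}w_s\xi_s,\ \frac{w_1}{T},\ldots,
\frac{w_{j-1}}{T}\Bigr),\qquad w\in\mathbb{Z}^j.
\]
Let $E$ be the set on which one of these lattices has a nonzero vector
of maximum norm less than $\e$.

Such a vector has $(w_1,\ldots,w_{j-1})\ne0$ and $|w_s|<\e T$ for
$s\ge1$. There are no such tuples if $\e T\le1$, and at most
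$(3\e T)^{j-1}$ otherwise. If $\xi$ is uniform on the cube, then
$\sum_{s\ge1}w_s\xi_s$ is uniform modulo one, so each tuple produces a
short vector with probability at most $2\e T^{1-j}$. Summing over
tuples and over $j$ gives $\vol(E)\le4^{m-1}m3^m\e=1/4$.

By Minkowski's second theorem~\cite{Ca}, the successive minima of a
lattice of determinant one in the maximum norm have product at most
one. Outside $E$, all of them are therefore at most $\e^{1-j}$, and
every point of $\Real^j$ is within $\mu$ of the lattice in that norm.
Apply this to $(T^{j-1}z,0,\ldots,0)$. The error in~\eqref{eq:digits} is
at most $\mu T^{1-j}\le Q_j^{1-j}$, and $|w_s|\le\mu^2Q_j$ for $s\ge1$.
Finally, $|w_0|\le Q_j+1+2(j-1)\mu^2Q_j\le\kappa Q_j$.
\end{IEEEproof}

Define
\[
\delta_j=\sqrt{D_j},\quad Q_j=(\delta_{j-1}/\delta_j)^{1/j},\quad
\gamma_j=\delta_{j-1}/Q_j,
\]
so that $\gamma_jQ_j^{1-j}=\delta_j$ and $\prod_jQ_j^{n-j}=2^\Lambda$.
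In this section, $A$ stands for a quantity of the form $(2K)^c$, where
$c$ depends only on $m$ and may change from line to line.

{\em Normalization.} Scale the signal to norm $\sqrt n$. Some coordinate
has $|y_l|\ge1$, and multiplying the signal by
$\lfloor|y_l|\rfloor/|y_l|$ makes that coordinate an integer. We will
include all $n$ cyclic shifts of each atom in the dictionary, so we
may assume that
\[
y_1\in\mathbb{Z},\qquad \sqrt n/2\le\|\yv\|\le\sqrt n.
\]
Let $P_0=\lfloor\yv\rfloor$, taken coordinatewise. Let $\rv^{(0)}$ be
$\yv-P_0$ with each coordinate rounded down to a multiple of
$\delta_m$.

{\em Encoding.} Fix $u_1=1$ and dithers $u_2,\ldots,u_m\in[0,1]$. We
choose numbers $\xi_0,\xi_1,\ldots$ one at a time. Let $L$ be the linear
functional on polynomials with $L(t^s)=\xi_s$, applied coordinatewise.

Before stage $j$, the residual $\rv=\rv^{(j-1)}$ vanishes in the first
$j-1$ coordinates and satisfies $\|\rv\|_\infty\le\delta_{j-1}$. Set
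\begin{equation}
\xi_{j-1}=u_j+r_j/\delta_{j-1}\in[-2,2].
\label{eq:xi}
\end{equation}
Since $r^{(0)}_1=0$, this gives $\xi_0=1$. For each $l>j$, take the
lexicographically first solution of~\eqref{eq:digits} with
$z=r_l/\gamma_j$, and write $w_{j,l}(t)=\sum_{s<j}w_st^s$. If there is no
solution, the encoding fails. Otherwise, with $\ev_l$ the standard basis
vectors, put
\begin{align*}
P_j(t)&=\delta_{j-1}(t^{j-1}-u_j)\,\ev_j
+\gamma_j\sum_{l>j}w_{j,l}(t)\,\ev_l,\\
\rv^{(j)}&=\rv^{(j-1)}-L(P_j).
\end{align*}
By~\eqref{eq:xi}, the first $j$ coordinates of $\rv^{(j)}$ vanish.
By~\eqref{eq:digits}, $\|\rv^{(j)}\|_\infty\le\delta_j$. After stage
$m$, the representation is
\[
\phiv_i=P_0+P_1(i)+\cdots+P_m(i),\qquad i\in[1:K].
\]

{\em Avoiding failure.} Fix $\rv^{(0)}$ and draw the dithers
independently and uniformly. After a failure, define the remaining
numbers by $\xi_{j-1}=u_j$. Given $u_2,\ldots,u_{j-1}$, the number
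$\xi_{j-1}$ is uniform on an interval of length one. Hence
$(\xi_1,\ldots,\xi_{m-1})$ has density at most one. A failure forces
this vector into $E$, so it has probability at most $1/4$. There are
at most $(2/\delta_m)^n$ possible $\rv^{(0)}$. By the union bound, some
list of $\lceil n\log(4/D_m)\rceil$ dither vectors contains a
successful one for every signal. Fix such a list.

{\em Distortion.} Let $|S|=j\le m$, and solve the Vandermonde system
\[
\sum_{i\in S}x_i\,i^s=\xi_s,\qquad 0\le s<j.
\]
Its determinant is a nonzero integer, so $\sum|x_i|\le A$ by Cramer's
rule. Every polynomial $P$ of degree less than $j$ satisfies
$\sum x_iP(i)=L(P)$. Consequently,
\[
\sum_{i\in S}x_i\phiv_i=P_0+\rv^{(0)}-\rv^{(j)}
+\sum_{h>j}\sum_{i\in S}x_iP_h(i).
\]
For $h>j$ we have $\|P_h(i)\|_\infty\le A\delta_{h-1}\le A\delta_j$.
Also $\|\yv-P_0-\rv^{(0)}\|_\infty\le\delta_m$. Since
$\|\yv\|\ge\sqrt n/2$, it follows that
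\begin{equation}
\dist(\yv,V_S)\le A\delta_j\|\yv\|.
\label{eq:err}
\end{equation}

{\em Size.} The integer vector $P_0$ has $\ell_1$ norm at most $2n$, so
it takes at most $2^n\binom{3n}{n}\le16^n$ values. For a given dither
vector and a given $i$, the vector $P_j(i)$ is determined by $n-j$
integers of magnitude at most $AQ_j$. Include all resulting atoms, for
all listed dithers, all $i$, and all cyclic shifts. List each of them
$K$ times, so that distinct indices are available. The dictionary has
size at most
\[
A^n\,2^\Lambda\log(4/D_m).
\]
Finally, run the construction with $D_j/A^2$ in place of $D_j$ for
$j\ge1$, where $A$ is the constant in~\eqref{eq:err}. This adds
$(n-1)\log A$ to $\Lambda$ and multiplies $\log(4/D_m)$ by at most
$1+\log A$. The bound~\eqref{eq:up} follows.

\section{Lower Bound on the Dictionary Size}
We prove~\eqref{eq:low} by revealing a Gaussian signal in stages and
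measuring what the atoms must know about each stage.

Put $D_{m+1}=0$, and let $\Gv_j\sim N(0,(D_{j-1}-D_j)I_n)$ be
independent for $j\in[1:m+1]$. Define
\[
\Wv_j=\Gv_1+\cdots+\Gv_j,\quad\Wv_0=0,\quad\Yv=\Wv_{m+1}.
\]
Given a dictionary of size $M$ that meets the targets, let
$X_1,\ldots,X_K$ be the indices of the lexicographically first valid
representation of $\Yv/\|\Yv\|$. We will use only the average
constraints $\mathrm{E}\dist^2(\Yv,V_S)\le nD_{|S|}$.

The conditional form of Han's inequality~\cite{Han} states that, for any
$\Wv$,
\[
g_j(\Wv)=\frac{1}{j\binom Kj}\sum_{|S|=j}H(X_S\mid\Wv)
\]
is nonincreasing in $j$. Since $\log M\ge g_1(\Wv_0)$ and
$g_m(\Wv_m)\ge0$, we get
\begin{align}
\log M&\ge\sum_{j=1}^m\bigl[g_j(\Wv_{j-1})-g_j(\Wv_j)\bigr]\notag\\
&=\sum_{j=1}^m\frac{1}{j\binom Kj}\sum_{|S|=j}
I(X_S;\Gv_j\mid\Wv_{j-1}).\label{eq:han}
\end{align}
The equality holds because $\Wv_{j-1}\to\Wv_j\to X_S$ is a Markov chain.
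It now suffices to show that, for $|S|=j$,
\begin{equation}
I(X_S;\Gv_j\mid\Wv_{j-1})\ge\frac{n-j}{2}\log\frac{D_{j-1}}{D_j}-2n.
\label{eq:stage}
\end{equation}

If $D_{j-1}<2D_j$, the right side is negative. Otherwise,
\[
h(\Gv_j\mid\Wv_{j-1})=h(\Gv_j)\ge\frac n2\log(\pi eD_{j-1}).
\]
Extend $V_S$ to a $j$-dimensional subspace determined by $X_S$, and let
$\Pi$ be the orthogonal projection onto it. Consider
\[
\mathbf{T}=D_{j-1}^{-1/2}\,\Pi\Gv_j+D_j^{-1/2}(I_n-\Pi)\Wv_j.
\]
We have $\mathrm{E}\|\Pi\Gv_j\|^2\le nD_{j-1}$ and
\[
\|(I_n-\Pi)\Wv_j\|^2\le2\dist^2(\Yv,V_S)+2\|\Yv-\Wv_j\|^2,
\]
where the right side has mean at most $4nD_j$. Thus
$\mathrm{E}\|\mathbf{T}\|^2\le5n$, and
$h(\mathbf{T})\le\frac n2\log(10\pi e)$. Given $(\Wv_{j-1},X_S)$, the
vector $\mathbf{T}$ is an affine image of $\Gv_j$ with determinant
$D_{j-1}^{-j/2}D_j^{-(n-j)/2}$. Therefore
\begin{align*}
h(\Gv_j\mid\Wv_{j-1},X_S)\le{}&\frac n2\log(10\pi e)
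+\frac j2\log D_{j-1}\\
&+\frac{n-j}{2}\log D_j.
\end{align*}
Subtracting, and using $\frac12\log10<2$, gives~\eqref{eq:stage}.
Together with~\eqref{eq:han}, this completes the proof of Theorem 1.

\section{Random Dictionaries}
Theorem 2 holds because a representation that survives erasures must
have many near dependencies, and these are rare among random vectors.
We begin with a standard volume estimate.

\begin{lemma}
If $\Yv$ is a uniformly distributed unit vector in $\Real^n$ and $V$ is
a subspace of dimension at most $k<n$, then
\[
\Pr\{\dist^2(\Yv,V)\le s\}\le(en/k)^{k/2}s^{(n-k)/2}.
\]
\end{lemma}

\begin{IEEEproof}
Assume that $\dim V=k$, and let $\omega_i$ be the volume of the unit
ball of $\Real^i$. The part of the unit ball lying in the directions in
question is contained in a product of balls of radii $1$ and $\sqrt s$
in $V$ and $V^\perp$. So the probability is at most
$s^{(n-k)/2}\omega_k\omega_{n-k}/\omega_n$. The unit ball contains the
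product of balls of radii $\sqrt{k/n}$ and $\sqrt{1-k/n}$, which gives
$\omega_k\omega_{n-k}/\omega_n\le(n/k)^{k/2}e^{k/2}$.
\end{IEEEproof}

\begin{lemma}
Let $\yv,\phiv_1,\ldots,\phiv_K$ be unit vectors with
$d_k(\yv,\Phi)\le D<1$. Then there is a set $I$ of $k-1$ indices such
that every $\phiv_i$ is within $k\sqrt D$ of $\Real\yv+V_I$.
\end{lemma}

\begin{IEEEproof}
Let $\zv_i$ be the projection of $\phiv_i$ onto $\yv^\perp$. We need
every $\zv_i$ to be within $k\sqrt D$ of $\spn\{\zv_l:l\in I\}$. This is
immediate if the $\zv_i$ span at most $k-1$ dimensions. Otherwise, let
$\vol(S)$ be the $|S|$-dimensional volume of the parallelepiped generated
by $\{\zv_l:l\in S\}$, and choose $I$ to maximize it among sets of size
$k-1$.

Take $i\notin I$ and $S=I\cup\{i\}$. Let
$\hat\yv=\sum_{l\in S}x_l\phiv_l\ne0$ be the projection of $\yv$ onto
$V_S$. The sine of its angle with $\yv$ is at most $\sqrt D$, so
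\[
\Bigl\|\sum_{l\in S}x_l\zv_l\Bigr\|\le\sqrt D\,\|\hat\yv\|
\le k\sqrt D\max_l|x_l|.
\]
If $l$ attains the maximum, then $\zv_l$ is within $k\sqrt D$ of the span
of the other vectors indexed by $S$. Hence
\[
\vol(S)\le k\sqrt D\,\vol(S\setminus\{l\})\le k\sqrt D\,\vol(I).
\]
The distance we need to bound is $\vol(S)/\vol(I)$.
\end{IEEEproof}

To prove Theorem 2, order a representation so that $I$ comes first.
There are at most $M^K$ ordered choices of distinct indices. Given the
first $k-1$ atoms, each of the other $K-k+1$ must independently fall
within $k\sqrt D$ of a fixed subspace of dimension at most $k$. Lemma 2
and the union bound give the stated probability.

\section{Distortion under Many Erasures}
We prove Theorem 3 in three parts.

\subsection{Achievability}
Fix $0<R''<R'<R$ and $\eta\in(0,1)$. By Wyner's covering
lemma~\cite{Wy} (see \cite[Lemma 1]{JK}), for large $n$ there are
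$2^{nR'}$ unit vectors such that every unit vector is at squared
distance at most $2^{-2R''}$ from the line through one of them. Take
$K$ independent uniformly random rotations of this set.

For a fixed unit vector $\yv$, choose the best atom in each copy,
breaking ties by index. Rescale it to the form $\yv+\zv_i$ with
$\zv_i\perp\yv$. Then $\|\zv_i\|^2\le\rho:=1/(2^{2R''}-1)$. The $\zv_i$
are independent and rotation invariant in $\yv^\perp$, so
$\mathrm{E}\langle\zv_i,\zv_l\rangle^2\le\rho^2/(n-1)$ for $i\ne l$. For
large $n$, all these inner products are at most $\eta\rho$ with
probability at least $1/2$. In that event, the average of any $k$
rescaled atoms is $\yv+\bar\zv$ with
$\|\bar\zv\|^2\le\rho(1/k+\eta)$. The line through this average is at
squared distance $\|\bar\zv\|^2/(1+\|\bar\zv\|^2)$ from $\yv$.

The sphere has an $\eta$-net of size at most $(3/\eta)^n$. Hence some
$O(n)$ repetitions of the construction serve every point of the net,
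with fewer than $2^{nR}$ atoms in total. Passing from the net to the
sphere adds at most $\eta$ to each distance. Letting $\eta\to0$ and
$R''\to R$ proves~\eqref{eq:avg}. The coefficients of the unit atoms are
at most $\sqrt{1+\rho}/k$ in magnitude, which is less than
$(1-2^{-2R})^{-1/2}$ when $R''$ is close to $R$.

\subsection{Converse}
A dictionary spans about $M^2$ planes. The next lemma shows that a
family of only slightly more than $M$ of them controls every large
representation. The dimension plays no role in it.

\begin{lemma}
Let $0<\eta\le1/10$, let $q=\lceil2/\eta^2\rceil$, and let $J\ge1$ be an
integer. For every dictionary of size $M$ in a Euclidean space there is
a family $\Fc$ of $O(M^{1+1/J}\log^2(2M))$ subspaces of dimension at
most two, including $\{0\}$, with the following property. If a unit
vector $\yv$ has $\dist^2(\yv,F)\ge D>0$ for all $F\in\Fc$, then any
$q^{J+3}$ atoms include two whose span $V$ satisfies
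\[
\dist^2(\yv,V)\ge\frac{D}{2-D}-8\eta.
\]
\end{lemma}

\begin{IEEEproof}
We may assume that some atom is nonzero. Let $\Ac$ be the set of
normalized nonzero atoms and their negatives. Put $N=|\Ac|\le2M$ and
$T=N^{1/J}$. A {\em ball} is a set
$B(\vv,r)=\{\phiv\in\Ac:\|\phiv-\vv\|\le r\}$ with $\vv\in\Ac$ and
$r\ge0$. There are at most $N^2$ distinct balls.

For each $\phiv\in\Ac$ and integer $0\le s\le\lceil\log N\rceil$, take
the $\min(2^s,N)$ points of $\Ac$ nearest to $\phiv$, and draw
$\lceil6T\ln N\rceil$ independent uniform samples from them. A ball
containing at least a fraction $1/(2T)$ of these nearest points is
missed with probability at most $N^{-3}$. We can therefore fix samples
that meet every such ball. Let $\Fc$ consist of $\{0\}$ and all
$\spn(\phiv,\vv')$ with $\vv'$ sampled for $\phiv$. This family has the
stated size, and the case $s=0$ puts the line through each atom in
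$\Fc$. Choosing the least $s$ with $2^s\ge|B(\phiv,r)|$ shows the
following.
\begin{enumerate}
\item[($*$)] If a ball $B'\subseteq B(\phiv,r)$ has
$|B'|\ge|B(\phiv,r)|/T$, then $\spn(\phiv,\vv')\in\Fc$ for some
$\vv'\in B'$.
\end{enumerate}

Now consider $q^{J+3}$ atoms. If two are linearly dependent, their span
belongs to $\Fc$ and we are done. Otherwise, normalize them and choose
signs so that
\[
\phiv_i=\alpha_i\yv+\zv_i,\qquad\zv_i\perp\yv,\qquad
0\le\alpha_i\le\sqrt{1-D}.
\]
Keep $q^{J+2}$ of them whose $\alpha_i$ lie in an interval of length
$\eta^2$. Call a pair {\em opposed} if
$\langle\zv_i,\zv_l\rangle<-\eta$, and {\em steep} if
$|\alpha_i-\alpha_l|>\eta\|\phiv_i-\phiv_l\|$. There are two cases.

\smallskip
(a) {\em Some pair is neither opposed nor steep.} Its span has the
orthogonal basis $\phiv_i\pm\phiv_l$. With $p=\alpha_i\alpha_l\le1-D$,
the squared norm of the projection of $\yv$ onto this span is
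\begin{align*}
\frac{(\alpha_i+\alpha_l)^2}{\|\phiv_i+\phiv_l\|^2}
+\frac{(\alpha_i-\alpha_l)^2}{\|\phiv_i-\phiv_l\|^2}
&\le\frac{4p+\eta^4}{2(1+p-\eta)}+\eta^2\\
&\le\frac{2p}{1+p}+2\eta.
\end{align*}
This is at most $1-D/(2-D)+2\eta$, as required.

\smallskip
(b) {\em Every pair is opposed or steep.} We will find a pair whose span
is close to a member of $\Fc$.

Expanding $\|\sum\zv_i\|^2\ge0$ shows that a pairwise opposed set has at
most $1+1/\eta\le q$ elements. Take a maximal such set. Every other
atom forms a steep pair with one of its elements, and is therefore
within $\eta$ of it. So there is a set $G_0$ of at least $q^{J+1}$ atoms
with diameter at most $2\eta$. Within $G_0$,
\[
\langle\zv_i,\zv_l\rangle\ge-\|\zv_i-\zv_l\|^2/4\ge-\eta^2.
\]
Thus every pair in $G_0$ is steep, and
\begin{equation}
|\alpha_i-\alpha_l|\le\|\phiv_i-\phiv_l\|<|\alpha_i-\alpha_l|/\eta.
\label{eq:bilip}
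\end{equation}

Given $G_a$, let $\ell_a$ be the length of the shortest interval
containing its values $\alpha_i$. Cut this interval into $q$ equal
parts, and let $G_{a+1}\subseteq G_a$ correspond to a most populated
part. Then $\ell_{a+1}\le\ell_a/q$ and $|G_J|\ge q$, so $\ell_J>0$. Fix
$\vv\in G_J$. For $0\le a\le J$, let $\psiv_a\in G_a$ be an atom whose
value of $\alpha$ is farthest from that of $\vv$, and put
$r_a=\|\psiv_a-\vv\|$. By~\eqref{eq:bilip},
$\ell_a/2\le r_a\le\ell_a/\eta$. Hence
\[
0<r_{a+1}\le\frac{2r_a}{q\eta}\le\eta r_a.
\]

The $J+1$ nested balls $B(\vv,3r_a)$ have sizes between $1$ and $N=T^J$.
So for some $a<J$ we have $|B(\vv,3r_a)|\le T|B(\vv,3r_{a+1})|$.
Moreover,
\[
B(\vv,3r_{a+1})\subseteq B(\psiv_a,2r_a)\subseteq B(\vv,3r_a).
\]
By ($*$), there is a $\vv'$ with $\|\vv'-\vv\|\le3\eta r_a$ and
$\spn(\psiv_a,\vv')\in\Fc$.

Let $x\psiv_a+x'\vv$ be the projection of $\yv$ onto
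$V=\spn(\psiv_a,\vv)$. It has norm at most one, so
\[
\frac1{|x'|}\ge\dist(\vv,\Real\psiv_a)=r_a\sqrt{1-r_a^2/4}
\ge\frac34r_a.
\]
Replacing $\vv$ by $\vv'$ thus moves this vector by at most $4\eta$. It
follows that $\dist(\yv,V)\ge\sqrt D-4\eta$, and so
$\dist^2(\yv,V)\ge D-8\eta\ge D/(2-D)-8\eta$.
\end{IEEEproof}

We now prove~\eqref{eq:collapse}. Let $M=2^{nR}$ and
$K\ge q^{J+3}+k-2$, and put
\[
\Delta=2^{-2(k-1+2/J)R}.
\]
For each choice of $k-2$ atoms, with span $U$, project the dictionary
onto $U^\perp$ and let $\Fc_U$ be the family given by Lemma 4. (For
$k=2$, only $U=\{0\}$ occurs.) The subspaces $U+F$ with $F\in\Fc_U$ have
dimension at most $k$, and there are $O(n^2M^{k-1+1/J})$ of them. By
Lemma 2, all but a fraction $n^{O(1)}2^{-nR/J}$ of unit vectors are at
squared distance at least $\Delta$ from all of them.

Take such a $\yv$ and any representation $\Phi$. Let $U$ be the span of
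its first $k-2$ atoms, and let $\beta=\dist^2(\yv,U)\in[\Delta,1]$. Lemma
4 applies to the normalized projection of $\yv$ onto $U^\perp$, with
$D=\Delta/\beta$. Joining the resulting pair to the first $k-2$ atoms
gives
\begin{equation}
d_k(\yv,\Phi)\ge\frac{\Delta}{2-\Delta/\beta}-8\eta\beta
\ge\frac{\Delta}{2-\Delta}-8\eta.
\label{eq:quant}
\end{equation}
Letting $\eta\to0$ and $J\to\infty$ proves~\eqref{eq:collapse}. Since the
exceptional fraction of signals vanishes, the bound also holds for the
average distortion.

The argument also locates the transition for $k=2$. For $R\ge1$, take
$J=\lceil R\rceil$ and $\eta=2^{-2R}/512$ in~\eqref{eq:quant}. This gives
distortion at least $2^{-2R}/64$ once $\log K\ge CR^2$, where $C$ is an
absolute constant. By~\eqref{eq:rate}, distortion $2^{-(4-o(1))R}$ remains
attainable as long as $\log K=o(R)$.

\subsection{Converse for Bounded Coefficients}
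Fix $0<\Delta<2^{-2R}$ and $\eta>0$. By Lemma 2, for all but a vanishing
fraction of unit vectors $\yv$, every unit atom
$\phiv_i=\alpha_i\yv+\zv_i$, $\zv_i\perp\yv$, has
$\alpha_i^2\le1-\Delta$. Let $K$ be large in terms of $k$ and $\eta$. By
the pigeonhole principle and Ramsey's theorem, any representation
contains at least $\max(k,1+1/\eta)$ atoms with
\[
|\alpha_i-\alpha|\le\eta,\qquad
|\langle\zv_i,\zv_l\rangle-\tau|\le\eta\quad(i\ne l)
\]
for some $\tau$ and some $\alpha$ with $\alpha^2\le1-\Delta$. Expanding
$\|\sum\zv_i\|^2\ge0$ gives $\tau\ge-2\eta$, and the Cauchy--Schwarz
inequality gives $\tau\le1-\alpha^2+O(\eta)$. After changing $\tau$ by
$O(\eta)$, we may assume that $0\le\tau\le1-\alpha^2$.

Take $k$ of these atoms and coefficients $|x_i|\le b$ with sum $s$. Up to
an error $O_{k,b}(\eta)$, the distortion
$\|\yv-\sum x_i\phiv_i\|^2$ equals
\begin{align*}
&(1-\alpha s)^2+\tau s^2+(1-\alpha^2-\tau)\sum x_i^2\\
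&\qquad\ge(1-\alpha s)^2+(1-\alpha^2)s^2/k\\
&\qquad\ge\frac{1-\alpha^2}{1+(k-1)\alpha^2}
\ge\frac{1}{1+k(1/\Delta-1)}.
\end{align*}
Letting $\eta\to0$ and $\Delta\to2^{-2R}$ matches~\eqref{eq:avg} and
completes the proof of Theorem 3.

\end{document}
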